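\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\bT}{\mathbf{T}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calP}{\mathcal{P}}

\title{On Two-Dependent Tail Dependence Matrices\\
\Large A Short Proof of the Realization Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the symmetric $d\times d$ Toeplitz matrix with first row $(1,\alpha,\beta,0,\ldots,0)$. Shyamalkumar and Tao proved that, for every $d\geq6$, it is a tail dependence matrix exactly when $\alpha,\beta\geq0$, $2\alpha-\beta\leq1$ and $\alpha+4\beta\leq2$. We give a short proof that starts from the definition of tail dependence. The inequality $\alpha+4\beta\leq2$ says that four almost disjoint events fit inside the union of two tail events, and the four vertices of the region come from the translates of four subsets of $\{0,1,2\}$. The proof needs no reduction to Bernoulli vectors, no symmetrization and no auxiliary unknowns. We also rederive their general symmetry and sparsity reductions, and show that the stabilization in $d$ which they conjectured for $m$-dependence fails for every $m\geq3$.
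\end{abstract}

\section{Introduction}

The tendency of several risks to be extreme together is often recorded one pair at a time. Let $(X_1,\ldots,X_d)$ have continuous marginal distribution functions $F_1,\ldots,F_d$. For $u\in(0,1)$ define the tail events
\[
A_i:=\{F_i(X_i)\leq u\},\qquad i=1,\ldots,d,
\]
each of which has probability $u$. The vector has \emph{tail dependence matrix} (TDM) $\bT=(t_{ij})$ if
\begin{equation}\label{def}
\Pr(A_i\cap A_j)=t_{ij}\,u+o(u)\quad\text{as }u\downarrow0,\qquad 1\leq i,j\leq d.
\end{equation}
We write $\calT_d$ for the set of $d\times d$ TDMs. The realization problem asks whether a given matrix lies in $\calT_d$.

Embrechts, Hofert and Wang \cite{EHW} and Fiebig, Strokorb and Schlather \cite{FSS} related $\calT_d$ to the second moments of Bernoulli vectors, and the latter computed its facets for $d\leq6$. Krause et al.\ \cite{KSSW} designed a general membership test. The problem is NP-complete by a theorem of Jan{\ss}en, Neblung and Stoev \cite{JNS}, so explicit answers should be sought within structured families.

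Such families are the subject of Shyamalkumar and Tao \cite{ST}, who exploit their symmetry and sparsity. That development leads to their Proposition 4.2,\footnote{We follow the numbering in the arXiv version of \cite{ST}.} which we regard as their main theorem: the matrices suggested by two-dependent stationary sequences have the same explicit constraint polytope in every dimension $d\geq6$. To prove necessity they pass to a Bernoulli vector and make its law invariant under reversal of the indices. They then introduce two unknown triple intersection probabilities, read constraints off a Venn diagram of six sets, and eliminate the unknowns. They prove sufficiency twice, once by prescribing seven kinds of atoms, and more briefly by fitting a moving maximum on each of two parts of the polytope (their Remark 4.8). We know of no later proof.

Our contribution to this theorem is mainly on the necessity side, where a single inclusion of events replaces all of the steps just listed. For sufficiency we realize only the four vertices, so no parameters have to be fitted. The ingredients there are known. We use the shock model of Marshall and Olkin \cite{MO}, which appears in \cite{FSS,JNS}, with other marginals, as the Tawn--Molchanov model. At the vertices it gives equal-weight cases of the moving maxima in \cite{ST}, again up to marginals. Generating tail dependence from the translates of a set goes back at least to Schlather \cite{Sch}. As we recall, Ehlert \cite{Ehl} develops this for finite-range processes on $\mathbb Z$, though we have not been able to consult that thesis.

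Section 2 contains the complete proof of the theorem and does not depend on the later sections. In Section 3 we recover the general reductions of \cite{ST} and their equi-correlation polytope. In Section 4 we use the method of Section 2 to disprove their stabilization conjecture.

\medskip
\noindent{\bf Notation:} For $S\subseteq\mathbb Z$, let $\bJ_S$ be the $d\times d$ matrix whose $(i,j)$ element is $1$ if $i,j\in S$ and $0$ otherwise; members of $S$ outside $\{1,\ldots,d\}$ play no role. For finite $S$ and $h\geq0$, let $r_h(S)$ be the number of $s\in S$ with $s+h\in S$. The translate $\{k+s:s\in S\}$ is written $k+S$. In all $o(u)$ terms the dimension is fixed.

\section{A Direct Viewpoint of Two-Dependence}

We begin with the standard construction that supplies all of our examples.

\begin{lemma}\label{shock}
If a finite sum $\bT=\sum_k w_k\bJ_{S_k}$ with $w_k\geq0$ has unit diagonal, then $\bT\in\calT_d$.
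\end{lemma}

\begin{proof}
Discard the zero weights, take independent exponential variables $Z_k$ with rates $w_k$, and put $X_i:=\min\{Z_k:i\in S_k\}$. Then $X_i$ is exponential with rate $t_{ii}=1$, and $\min(X_i,X_j)$ is exponential with rate $t_{ii}+t_{jj}-t_{ij}=2-t_{ij}$. Hence $\Pr(A_i\cup A_j)=1-(1-u)^{2-t_{ij}}$, and
\[
\Pr(A_i\cap A_j)=2u-\Pr(A_i\cup A_j)=t_{ij}\,u+o(u).\qedhere
\]
\end{proof}

Let $\bT_d(\alpha,\beta)$ denote the symmetric $d\times d$ Toeplitz matrix with first row $(1,\alpha,\beta,0,\ldots,0)$.

\begin{theorem}[{\cite[Proposition 4.2]{ST}}]\label{main}
For $d\geq6$, we have $\bT_d(\alpha,\beta)\in\calT_d$ if and only if
\begin{equation}\label{cond}
\alpha\geq0,\qquad\beta\geq0,\qquad2\alpha-\beta\leq1,\qquad\alpha+4\beta\leq2.
\end{equation}
\end{theorem}

\begin{proof}
{\it Necessity Part:} By \eqref{def}, $\alpha,\beta\geq0$. The familiar triangle inequality (cf.\ \cite{SchT})
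\[
\Pr(A_1\cap A_2)+\Pr(A_2\cap A_3)\leq\Pr(A_2)+\Pr(A_1\cap A_3)
\]
holds because the two events on the left lie in $A_2$ and meet within $A_1\cap A_3$. Dividing by $u$ and letting $u\downarrow0$ gives $2\alpha\leq1+\beta$. Next, observe that
\begin{equation}\label{key}
(A_1\cap A_3)\cup(A_2\cap A_4)\cup(A_3\cap A_5)\cup(A_4\cap A_6)\ \subseteq\ A_3\cup A_4.
\end{equation}
For $i<j$, the events $A_i\cap A_{i+2}$ and $A_j\cap A_{j+2}$ meet within $A_i\cap A_{j+2}$, which has probability $o(u)$ since $j+2-i\geq3$. So the left side of \eqref{key} has probability $4\beta u+o(u)$, while the right side has probability $(2-\alpha)u+o(u)$. Hence $4\beta\leq2-\alpha$.

\smallskip
{\it Sufficiency Part:} Let $P$ be a non-empty subset of $\{0,1,2\}$. Exactly $r_h(P)$ translates of $P$ contain both $i$ and $i+h$, so
\[
\frac1{|P|}\sum_{k=-1}^{d}\bJ_{k+P}=\bT_d\left(\frac{r_1(P)}{|P|},\frac{r_2(P)}{|P|}\right).
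\]
The sets $P=\{0\},\ \{0,1\},\ \{0,1,2\},\ \{0,2\}$ give the points
\[
(0,0),\qquad(\tfrac12,0),\qquad(\tfrac23,\tfrac13),\qquad(0,\tfrac12),
\]
which are the vertices of the quadrilateral \eqref{cond}. Thus, under \eqref{cond}, $\bT_d(\alpha,\beta)$ is a convex combination of these four sums, and Lemma \ref{shock} applies.
\end{proof}

\begin{remark}
The sufficiency part is valid for every $d\geq3$. If we use the translates by all $k\in\mathbb Z$, each $X_i$ in Lemma \ref{shock} is still a minimum of finitely many variables, and $(X_i)_{i\in\mathbb Z}$ is stationary and two-dependent. So the proof also covers the case $d=\infty$ of \cite[Remark 4.8]{ST}.
\end{remark}

\begin{remark}
The polytopes for $d=3,4,5$, listed in \cite[Remark 4.7]{ST}, follow in the same way. The conditions $\alpha\geq0$, $0\leq\beta\leq1$ and $2\alpha-\beta\leq1$ are necessary for $d\geq3$. For $d\geq4$, the subsets $A_1\cap A_2$ and $A_2\cap A_4$ of $A_2$ meet with probability $o(u)$, which adds $\alpha+\beta\leq1$. For $d\geq5$, the subsets $A_1\cap A_3$ and $A_3\cap A_5$ of $A_3$ likewise add $2\beta\leq1$. The vertices of the resulting polygons that lie outside \eqref{cond} are realized by
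\begin{gather*}
\bT_3(1,1)=\bJ_{\{1,2,3\}},\qquad \bT_d(0,1)=\bJ_{\{1,3\}}+\bJ_{\{2,4\}}\quad(d=3,4),\\
\bT_5(\tfrac12,\tfrac12)=\tfrac12\left(\bJ_{\{1\}}+\bJ_{\{1,2,3\}}+\bJ_{\{2,4\}}+\bJ_{\{3,4,5\}}+\bJ_{\{5\}}\right).
\end{gather*}
The last identity shows that the hypothesis $d\geq6$ cannot be weakened.
\end{remark}

\section{Symmetry and Sparsity by Averaging}

The original proof of Theorem \ref{main} rests on general reductions, which we have bypassed. As they are useful in their own right, we include brief proofs. The ideas in Proposition \ref{orbit} are those of \cite{ST}, applied to matrices in place of random vectors.

Let $\calB_d$ be the set of matrices $\mathbb E(\mathbf Y\mathbf Y^{\mathsf T})$, where $\mathbf Y$ is a random vector in $\{0,1\}^d$. Equivalently, $\calB_d$ is the convex hull of the $\bJ_S$ with $S\subseteq\{1,\ldots,d\}$. Given a symmetric $d\times d$ matrix $\bB=(b_{ij})$, let $\mathcal G$ be the group of permutations of the indices that leave it unchanged. This group acts on the subsets of $\{1,\ldots,d\}$, and for each orbit $O$ we put $\bM_O:=|O|^{-1}\sum_{S\in O}\bJ_S$.

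\begin{proposition}\label{orbit}
We have $\bB\in\calB_d$ if and only if $\bB$ is a convex combination of the $\bM_O$. In any such combination, a set $S$ whose orbit has positive weight satisfies $b_{ij}>0$ for all $i,j\in S$.
\end{proposition}

\begin{proof}
Averaging over $\mathcal G$ is a linear map that fixes $\bB$ and sends $\bJ_S$ to $\bM_O$ for $S\in O$. This gives the ``only if'' part. The converse holds because $\bM_O\in\calB_d$, and the last claim because all elements of the $\bM_O$ are non-negative.
\end{proof}

The first statement is Theorem 4.1 of \cite{ST}; the variables of their linear program are our weights divided by $|O|$. It transfers to TDMs through the following known fact \cite{EHW,FSS,KSSW}.

\begin{proposition}\label{bern}
A $d\times d$ matrix $\bT$ with unit diagonal is in $\calT_d$ if and only if $\bT/d\in\calB_d$.
\end{proposition}

\begin{proof}
The ``if'' part follows from Lemma \ref{shock}. Conversely, let $R:=\{i:A_i\text{ occurs}\}$. As $\Pr(R\neq\emptyset)\leq du$ and $\bJ_\emptyset=\mathbf0$, the matrix $(du)^{-1}\sum_{S\neq\emptyset}\Pr(R=S)\,\bJ_S$ lies in the closed set $\calB_d$. By \eqref{def} it tends to $\bT/d$.
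\end{proof}

\begin{example}
Suppose that $\bT$ is symmetric with unit diagonal and that $t_{ij}=0$ for $|i-j|>m$. Only sets of diameter at most $m$ can then contribute to $\bT/d$, and only elements within the band impose equations. Realizability is thus the feasibility of at most $d(m+1)+1$ linear equations in at most $d2^m+1$ non-negative variables. This gives Proposition 4.1 of \cite{ST}.
\end{example}

\begin{example}
Let $d\geq2$, and let $\bB$ have diagonal elements $\alpha$ and off-diagonal elements $\beta$. The orbits are indexed by the cardinality $k=0,\ldots,d$, and $\bM_O$ has the same form as $\bB$ with parameters $\left(\frac kd,\frac{k(k-1)}{d(d-1)}\right)$. These points lie on a convex parabola. Their convex hull is therefore bounded above by the chord joining the first and last, and below by the chords joining neighbors. Hence $\bB\in\calB_d$ if and only if $0\leq\alpha\leq1$ and
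\[
\frac{k(2\alpha d-k-1)}{d(d-1)}\leq\beta\leq\alpha,\qquad\text{where }k=\lfloor\alpha d\rfloor.
\]
This is the polytope obtained by linear programming duality in \cite[Example 2.1]{ST}. The argument here is the classical description of finite exchangeable laws as mixtures of urns; see \cite{Dia}.
\end{example}

\section{On Stabilization Beyond Two-Dependence}

For $d>m$, let $\calP_{d,m}$ be the set of $(\alpha_1,\ldots,\alpha_m)$ for which the symmetric $d\times d$ Toeplitz matrix with first row $(1,\alpha_1,\ldots,\alpha_m,0,\ldots,0)$ is a TDM. Passing to principal submatrices shows that $\calP_{d+1,m}\subseteq\calP_{d,m}$. In Section 6 of \cite{ST} it is conjectured that this sequence is eventually constant for each $m$. Theorem \ref{main} gives this for $m=2$ and, on setting $\beta=0$, for $m=1$. These are the only such $m$.

\begin{proposition}\label{fail}
For $d>m\geq3$, the point
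\[
(\alpha_1,\ldots,\alpha_m):=\frac1{6d-1}\,(2d-2,\ 2d+1,\ 2d,\ 0,\ldots,0)
\]
belongs to $\calP_{d,m}$ but not to $\calP_{4d,m}$.
\end{proposition}

\begin{proof}
Consider the non-negative combination
\[
\sum_{k=-2}^{d}\Big((d-k)\,\bJ_{k+\{0,1,3\}}+(d+k)\,\bJ_{k+\{0,2,3\}}\Big).
\]
Its $(i,i+h)$ element vanishes for $h>3$, and otherwise equals
\[
\begin{array}{ll}
(3d-3i+4)+(3d+3i-5)=6d-1,&\quad h=0;\\
(d-i)+(d+i-2)=2d-2,&\quad h=1;\\
(d-i+1)+(d+i)=2d+1,&\quad h=2;\\
(d-i)+(d+i)=2d,&\quad h=3.
\end{array}
\]
After division by $6d-1$, Lemma \ref{shock} shows that the point lies in $\calP_{d,m}$.

For the second claim, we note that every $S\subset\mathbb Z$ of diameter at most $3$ satisfies
\begin{equation}\label{three}
2r_2(S)+2r_3(S)-r_1(S)\leq|S|.
\end{equation}
This is clear if $|S|\leq2$. Otherwise $S$ is a translate of $\{0,1,2\}$, $\{0,1,3\}$, $\{0,2,3\}$ or $\{0,1,2,3\}$, and the left side is $0$, $3$, $3$ or $3$, respectively.

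Suppose that the point lies in $\calP_{n,m}$, and let $R:=\{i:A_i\text{ occurs}\}$ for a realizing vector. Outside an event of probability $o(u)$, the set $R$ has diameter at most $3$. Moreover, $\mathbb E|R|=nu$ and $\mathbb E\,r_h(R)=(n-h)\alpha_hu+o(u)$ for $h=1,2,3$. Taking expectations in \eqref{three}, dividing by $u$ and letting $u\downarrow0$, we obtain
\[
2(n-2)\alpha_2+2(n-3)\alpha_3-(n-1)\alpha_1\leq n.
\]
At our point this reads $5n\leq18d+6$, which is false for $n=4d$ because $d\geq4$.
\end{proof}

\section{Conclusion and Discussion}

The two non-trivial facets of the two-dependence polytope are the triangle inequality and the inclusion \eqref{key}. The inclusion involves six consecutive indices, which accounts for the threshold $d=6$ found in \cite{ST}. The vertices come from translates of fixed sets, which are available in every dimension, so no further constraint can appear.

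The same viewpoint shows what changes at $m=3$. Every set of diameter at most $2$ is a translate of its mirror image. In contrast, $\{0,1,3\}$ and $\{0,2,3\}$ have the same pairwise distances without being translates. Shifting weight gradually from one to the other produces the Toeplitz TDMs of Proposition \ref{fail}, which are realizable only up to a finite dimension. We have not determined the polytopes $\calP_{d,3}$, and an explicit description of them would be of interest.

\end{document}
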